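# Maximal monotonicity for the precomposition with a differential operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a homogeneous linear differential operator with constant coefficients and constant rank on the $n$-dimensional torus. Let $T$ be a maximal monotone operator on a finite-dimensional space, whose domain is a bounded neighborhood of the origin. For first order operators, and for operators of any order when $n\ge 3$, we determine all $A$ for which $A^*\circ T\circ A$, formed pointwise with integrable fluxes, is maximal monotone in $L^2$ for every such $T$. This happens exactly when the range of the symbol of $A$ is constant, or when $A$ is, up to an injective matrix, the gradient of a scalar-valued operator. The first case is the one reached by interior-point constraint qualifications. In the second case these fail, yet maximality holds without assuming that $T$ is a subdifferential, single-valued or isotropic. For all the other operators considered, among them the gradient of vector fields, the symmetric gradient, the three-dimensional curl and the Hessian, maximality fails already when $T$ is the sum of a linear mapping and a normal cone.

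**Keywords.** Maximal monotone operator, constraint qualification, Fitzpatrick function, constant rank operator, Lagrange multiplier

## 1 Introduction

When $T$ is maximal monotone and $A$ is linear, the operator $A^*\circ T\circ A$ is monotone, but its maximality usually requires a constraint qualification. In reflexive spaces the conditions of interior-point type originate in Rockafellar's sum theorem [16] and reached their present form in [15] and [20]. Boţ, Grad and Wanka [3] replaced them by a weaker closedness condition involving the Fitzpatrick function. They separated the two kinds of conditions by a polyhedral example in the plane (on polyhedral mappings see also [13]). Without reflexivity even Rockafellar's condition is insufficient ([19], [2]).

In many applications $A$ is a differential operator and $T$ is a constitutive law acting pointwise. Maximality in $L^2$ then means that the system
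$$u+A^*\sigma=f,\qquad \sigma(x)\in T(Au(x)) \tag{1}$$
is solvable for every $f\in L^2$. The qualification becomes a real difficulty when $T$ has bounded domain, as in elastic-plastic torsion, limiting strain elasticity and Born–Infeld electrostatics. The constraint $Au\in D(T)$ has no interior in $L^2$. It has interior in $L^\infty$, but working there produces a flux $\sigma$ that may have a singular part.

Integrable fluxes have been obtained for laws with additional structure. We mention Brézis [4] for torsion, De Pascale, Evans and Pratelli [10] for the normal cone of the Euclidean ball, and [7], [9] for the Born–Infeld law. Essentially smooth convex integrands are considered in [12]. Closest to our subject is the work of Beck, Bulíček, Málek and Süli [1]. It treats the gradient of vector fields and the symmetric gradient, when $T^{-1}$ is continuously differentiable, strictly monotone and asymptotically of Uhlenbeck type.

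We ask for which $A$ no structure of $T$ is needed at all. We work on the torus, with homogeneous operators of constant rank, and let $T$ range over all maximal monotone operators whose domain is a bounded neighborhood of the origin. If the symbol of $A$ has constant range, the interior-point theory applies. Our main result, Theorem 3, says that for operators of first order, and for operators of any order in dimension at least three, there is exactly one further case: the gradient of a scalar quantity. There maximality always holds, although the condition of [3] can fail. For each of the remaining operators we construct a counterexample.

Several classical ideas enter the proofs. That the two nonlinear terms of a gradient-constrained problem form an acute angle goes back to Brézis and Stampacchia [6]. The test function in Lemma 5 is modeled on [10]. The use of a dilation parameter to gain compactness is in the spirit of Struwe's monotonicity argument [18]. The counterexamples use progressing wave expansions (cf. [8]).

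Section 2 fixes the setting and collects the tools. Section 3 proves maximality for the gradient and then for the two classes just mentioned. Section 4 shows that there are no others. A short summary, with the cases left open, ends the paper.

## 2 Preliminaries

We write $D(M)$ and $R(M)$ for the domain and the range of an operator $M$. By $N_K$ we denote the normal cone mapping of a closed convex set $K$, and by $B(\xi,r)$ a closed ball. We use the following known results.

**Proposition 1.** *Let $X$ and $Y$ be Hilbert spaces.*

*(i)* ([5]) *A monotone operator $M$ on $X$ is maximal if and only if $\mathrm{id}+M$ is surjective.*

*(ii)* ([5], [16]) *A maximal monotone operator $M$ stays maximal when one adds a continuous linear monotone mapping, or the normal cone of a ball whose interior meets $D(M)$. It is surjective if it is coercive, in particular if $D(M)$ is bounded.*

*(iii)* ([15], [20]; see also [3]) *Let $M$ be maximal monotone on $Y$ and let $A:X\to Y$ be linear and continuous. Then $A^*\circ M\circ A$ is maximal monotone provided that*
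$$(CQ_Z)\qquad \bigcup_{\lambda>0}\lambda\big(D(M)-\operatorname{Im}(A)\big)\ \text{ is a closed linear subspace.}$$

**Proposition 2.** ([17, Chapter 12], [11]) *Let $T$ be maximal monotone on a Euclidean space and $K=\operatorname{cl}(D(T))$. Then $K$ is convex, $\operatorname{int}(K)\subseteq D(T)$ and $T+N_K=T$. The values of $T$ are closed and convex, and $T$ is bounded on compact subsets of $\operatorname{int}(K)$. The Fitzpatrick function*
$$\varphi_T(\xi,s)=\sup\{s'\cdot\xi+s\cdot\xi'-s'\cdot\xi' : s'\in T(\xi')\}$$
*is convex and lower semicontinuous, and $\varphi_T(\xi,s)\ge s\cdot\xi$, with equality exactly when $s\in T(\xi)$.*

From now on $n\ge2$ and $\Omega=\mathbb R^n/\mathbb Z^n$. Integrals are taken over $\Omega$, and $\|\cdot\|$ is the norm of $L^2$. Given finite-dimensional Euclidean spaces $V,W$ and linear mappings $A_\alpha:V\to W$, not all zero, we consider for $k\ge1$
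$$A=\sum_{|\alpha|=k}A_\alpha\partial^\alpha,\qquad A^*=(-1)^k\sum_{|\alpha|=k}A_\alpha^\top\partial^\alpha,$$
acting on distributions. The *symbol* of $A$ and its range are
$$A(\omega)=\sum_{|\alpha|=k}\omega^\alpha A_\alpha,\qquad E(\omega)=\operatorname{Im}(A(\omega)),\qquad \omega\in\mathbb R^n\setminus\{0\}.$$
We always assume that $A$ has *constant rank* (cf. [14]), i.e. that $\dim E(\omega)$ does not depend on $\omega$. The orthogonal projection onto $E(\omega)$ and the Moore–Penrose inverse $A(\omega)^\dagger$ are then smooth in $\omega\neq0$.

**Definition 1.** A maximal monotone operator $T:W\to2^W$ is called *admissible* if $D(T)$ is bounded and $0\in\operatorname{int}(D(T))$.

**Definition 2.** For admissible $T$ and $u,h\in L^2(\Omega,V)$ we write $h\in T_A(u)$ if $Au\in L^\infty(\Omega,W)$ and there is some $\sigma\in L^1(\Omega,W)$, called a *flux*, such that
$$\sigma\in T(Au)\ \text{ a.e.},\qquad A^*\sigma=h.$$

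As $A^*$ annihilates constants, we may and do assume $0\in T(0)$.

Suppose that $\sigma\in L^1$, $A^*\sigma=h\in L^2$, $u'\in L^2$ and $Au'\in L^\infty$. Mollifying $u'$ and using dominated convergence, we get
$$\int h\cdot u'=\int\sigma\cdot Au'. \tag{2}$$
Hence $T_A$ is monotone. By Proposition 1(i) it is maximal if and only if (1) has a solution with integrable flux for every $f\in L^2$.

**Lemma 1.** *Let $T$ be maximal monotone on $W$ with $0\in T(0)$. Let $\xi_j\to\xi$ and $s_j\to s$ weakly in $L^1(\Omega,W)$, with $s_j\in T(\xi_j)$ a.e. If $s\cdot\xi\in L^1$ and $\limsup_j\int s_j\cdot\xi_j\le\int s\cdot\xi$, then $s\in T(\xi)$ a.e.*

**Proof.** We have $\varphi_T\ge0$. By Fatou's lemma and convexity, its integral functional is weakly lower semicontinuous on $L^1\times L^1$. Thus
$$\int\varphi_T(\xi,s)\le\liminf_j\int s_j\cdot\xi_j\le\int s\cdot\xi,$$
and Proposition 2 gives the conclusion. □

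**Lemma 2.** *Let $T$ be admissible and $K=\operatorname{cl}(D(T))$. Suppose that $B(\xi,\delta)\subseteq D(T)$ and that $T$ is bounded by $M$ on this ball. Then, whenever $s\in T(\xi)$ and $s'\in T(\xi')$,*
$$\delta|s'|\le(s'-s)\cdot(\xi'-\xi)+2M\operatorname{diam}(K).$$

**Proof.** For $s'\ne0$ take $\zeta=\xi+\delta s'/|s'|$ and $z\in T(\zeta)$. The inequality $(s'-z)\cdot(\xi'-\zeta)\ge0$ can be rewritten as
$$\delta|s'|\le(s'-s)\cdot(\xi'-\xi)+s\cdot(\xi'-\xi)-z\cdot(\xi'-\zeta).\qquad\square$$

**Lemma 3.** *Let $A=J\circ A'$, where $J:W'\to W$ is linear and injective. If $T$ is admissible, then so is $T'=J^\top\circ T\circ J$, and $T_A=T'_{A'}$.*

**Proof.** The operator $T'$ is maximal by Proposition 1(iii), and $D(T')=J^{-1}(D(T))$. A flux $\sigma$ for $T_A$ gives the flux $J^\top\sigma$ for $T'_{A'}$.

Conversely, let $\sigma'\in T'(A'u)$ be integrable. Since the graph of $T$ is closed, there is a measurable $\sigma\in T(Au)$ with $J^\top\sigma=\sigma'$ ([17, Chapter 14]). Lemma 2 with $\xi=s=0$ gives $\delta|\sigma|\le\sigma'\cdot A'u+C$, so $\sigma\in L^1$. □

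**Lemma 4.** *Let $\mathcal N=\{u\in L^2:Au=0\}$. If $T_A$ is maximal monotone, then its restriction to $\mathcal N^\perp$ is a maximal monotone operator on $\mathcal N^\perp$ with bounded domain. In particular $R(T_A)=\mathcal N^\perp$.*

**Proof.** By (2), $R(T_A)\subseteq\mathcal N^\perp$. So for $f\in\mathcal N^\perp$ the solution $u$ of (1) lies in $\mathcal N^\perp$, which proves maximality. As $A(\omega)^\dagger$ is bounded on $\mathbb Z^n\setminus\{0\}$, Fourier series give $\|u\|\le C\|Au\|$ for $u\in\mathcal N^\perp$. The domain is therefore bounded, and Proposition 1(ii) applies. □

## 3 Operators that preserve maximal monotonicity

### 3.1 Maximal monotonicity for $T_\nabla$

In this subsection $V=\mathbb R$, $W=\mathbb R^n$ and $A=\nabla$, so $A^*=-\operatorname{div}$. We fix an admissible $T$, put $K=\operatorname{cl}(D(T))$, and choose $r>0$ with $B(0,2r)\subseteq K$.

We first confine the gradient to a polytope inside $K$. The flux then splits into a part belonging to $T$ and a Lagrange multiplier, and these two parts are controlled by different arguments.

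**Lemma 5.** *Let $D=p\cdot\nabla$ with $|p|=1$, and let $u\in H^1\cap L^\infty$. Suppose that $a\ge0$, that $a,Da\in L^2$, and that $Du\ge r$ a.e. on $\{a>0\}$. Then $r\|a\|\le\operatorname{osc}(u)\|Da\|$.*

**Proof.** After adding a constant we have $|u|\le\operatorname{osc}(u)/2$. For $t>0$ the function $q=a\min\{a,t\}$ satisfies $q,Dq\in L^2$ and $|Dq|\le2a|Da|$. Hence
$$r\int q\le\int q\,Du=-\int u\,Dq\le\operatorname{osc}(u)\|a\|\,\|Da\|.$$
Let $t\to\infty$. □

We call a bounded polytope
$$P=\{\xi:p_i\cdot\xi\le c_i,\ i=1,\dots,N\},\qquad |p_i|=1,$$
*generic* if no point satisfies more than $n$ of the equalities $p_i\cdot\xi=c_i$. This can always be achieved by an arbitrarily small change of the $c_i$.

**Proposition 3.** *Let $P$ be a generic polytope with $B(0,r)\subseteq P\subseteq\operatorname{int}(K)$, and let $f\in L^\infty$. There are $u\in W^{1,\infty}$, $\sigma\in L^\infty$ and $\tau\in L^2$ such that*
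$$u-\operatorname{div}\sigma-\operatorname{div}\tau=f,\qquad \nabla u\in P,\quad\sigma\in T(\nabla u),\quad\tau\in N_P(\nabla u)\ \text{ a.e.},$$
*and*
$$\|u\|\le\|f\|,\qquad\|\operatorname{div}\sigma\|\le\|f\|,\qquad\|\tau\|\le\frac{n\operatorname{diam}(K)}{r}\|f\|. \tag{3}$$

**Proof.** *Regularization.* Take $M$ strictly larger than a bound for $T$ on $P$, and put
$$\widetilde T=(T^{-1}+N_{B(0,M)})^{-1}.$$
This operator is maximal monotone and its range lies in $B(0,M)$. For $\xi\in P$, the convex set $\widetilde T(\xi)$ meets the open ball of radius $M$ exactly in the nonempty compact set $T(\xi)$. Hence $\widetilde T=T$ on $P$.

Let $Y_m$ be the Yosida approximation of $\widetilde T$ with parameter $1/m$, and let $b_m(\xi)=Y_m(\xi)+\xi/m$. With $D_i=p_i\cdot\nabla$ we solve
$$u_m-\operatorname{div}b_m(\nabla u_m)-\sum_iD_ia_{i,m}=f,\qquad a_{i,m}=m(D_iu_m-c_i)_+ . \tag{4}$$
The vector field in this equation is Lipschitz, strongly monotone and zero at the origin. So there is a solution in $H^1$, and difference quotients show that $u_m\in H^2$. Testing with $(\pm u_m-\|f\|_\infty)_+$ and with $u_m$ gives
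$$\|u_m\|_\infty\le\|f\|_\infty,\qquad\|u_m\|^2+\|f-u_m\|^2\le\|f\|^2 .$$

*Estimates.* Let $b:\mathbb R^n\to\mathbb R^n$ be any Lipschitz monotone mapping. Then $D_i(b(\nabla u_m))\cdot D_i\nabla u_m\ge0$ a.e., since this function is an $L^1$-limit of nonnegative products of difference quotients. On the torus two derivatives may be exchanged between two $H^1$ functions under the integral. Thus
$$\int\operatorname{div}b(\nabla u_m)\,D_ia_{i,m}=\int D_i(b(\nabla u_m))\cdot\nabla a_{i,m}=m\int_{\{a_{i,m}>0\}}D_i(b(\nabla u_m))\cdot D_i\nabla u_m\ge0 .$$
We apply this to $b=b_m$ and to $b(\xi)=m(p_j\cdot\xi-c_j)_+p_j$. It shows that the functions $\operatorname{div}b_m(\nabla u_m)$ and $D_ia_{i,m}$, $i=1,\dots,N$, have pairwise nonnegative scalar products. By (4) their sum is $u_m-f$, so
$$\|\operatorname{div}b_m(\nabla u_m)\|^2+\sum_i\|D_ia_{i,m}\|^2\le\|f\|^2. \tag{5}$$

Since $c_i\ge r$, Lemma 5 bounds $a_{i,m}$ in $L^2$. Therefore $(D_iu_m-c_i)_+\to0$ in $L^2$. As $P$ is bounded, $(u_m)$ is bounded in $H^1$.

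*Passage to the limit.* Along a subsequence, $u_m\to u$ weakly in $H^1$ and strongly in $L^2$, while $a_{i,m}\to a_i\geq0$ and $s_m:=Y_m(\nabla u_m)\to\sigma$ weakly in $L^2$. We have $\nabla u\in P$ and $|\sigma|\le M$ a.e. With $\tau=\sum_ia_ip_i$, equation (4) and estimate (5) pass to the limit.

Now $s_m\in\widetilde T(\nabla u_m-s_m/m)$, and
$$\int s_m\cdot(\nabla u_m-s_m/m)\le-\int u_m\operatorname{div}b_m(\nabla u_m)\longrightarrow\int\sigma\cdot\nabla u .$$
Lemma 1 yields $\sigma\in\widetilde T(\nabla u)=T(\nabla u)$. Similarly,
$$0\le\int a_{i,m}(D_iu_m-c_i)=-\int(u_mD_ia_{i,m}+c_ia_{i,m})\longrightarrow\int a_i(D_iu-c_i).$$
Thus $a_i=0$ a.e. on $\{D_iu<c_i\}$, and $\tau\in N_P(\nabla u)$.

Because $P$ is generic, at most $n$ of the $a_i$ are nonzero at almost every point, so $|\tau|^2\le n\sum_ia_i^2$. Finally we apply Lemma 5 to $a_i$ and the limit $u$, for which $\operatorname{osc}(u)\le\sqrt n\operatorname{diam}(K)$. Together with (5) this gives (3). □

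The estimates (3) do not depend on $P$. They do not prevent $\sigma$ from concentrating as $P$ approaches $K$. This is ruled out in the next proof.

**Theorem 1.** *For every admissible $T$ on $\mathbb R^n$, the operator $T_\nabla=-\operatorname{div}\circ\,T\circ\nabla$ is maximal monotone in $L^2(\Omega)$.*

**Proof.** Let $f\in L^2$. Choose numbers $\delta_j\in(0,1/4]$ tending to zero, generic polytopes $P_j$ and functions $f_j\in L^\infty$ with
$$(1-\delta_j-\delta_j^2)K\subseteq P_j\subseteq(1-\delta_j)K,\qquad\|f-f_j\|\le\delta_j^2. \tag{6}$$
Let $u_j,\sigma_j,\tau_j$ be given by Proposition 3, and put $h_j=-\operatorname{div}\sigma_j$ and $g_j=-\operatorname{div}\tau_j$. Then $u_j+h_j+g_j=f_j$.

Along a subsequence, $u_j\to u$ uniformly, $\nabla u_j\to\nabla u$ weakly$^*$ in $L^\infty$, and $(h_j,g_j,\tau_j)\to(h,g,\tau)$ weakly in $L^2$. We have $\nabla u\in K$ a.e., $g=-\operatorname{div}\tau$ and $u+h+g=f$.

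*Step 1: the multiplier.* Let $\zeta:\Omega\to K$ be measurable. By (6),
$$(1-\delta_j-\delta_j^2)\int\tau_j\cdot\zeta\le\int\tau_j\cdot\nabla u_j=\int g_ju_j. \tag{7}$$
In the limit,
$$\int\tau\cdot\zeta\le\int gu=\int\tau\cdot\nabla u. \tag{8}$$
Hence $\tau\in N_K(\nabla u)$ a.e.

*Step 2: a rate of convergence.* Take $\zeta=\nabla u$ in (7) and $\zeta=\nabla u_j/(1-\delta_j)$ in (8). We obtain
$$\int g_j(u-u_j)\le(\delta_j+\delta_j^2)\int g_ju,\qquad\int g(u-u_j)\ge\delta_j\int gu. \tag{9}$$
Consider the nonnegative numbers
$$d_{jl}=\int(\sigma_l-\sigma_j)\cdot(\nabla u_l-\nabla u_j)=\int(h_l-h_j)(u_l-u_j).$$
As $l\to\infty$ they converge to $d_j=\int(h-h_j)(u-u_j)$. We have
$$h-h_j=(f-f_j)-(u-u_j)+(g_j-g).$$
So (6), (9) and the weak convergence of $(g_j)$ give
$$0\le d_j\le\delta_j\int(g_j-g)u+O(\delta_j^2)=o(\delta_j). \tag{10}$$

*Step 3: equi-integrability.* The balls $B(\nabla u_j(x),r\delta_j)$ lie in the compact set $(1-\delta_j/2)K\subseteq\operatorname{int}(K)$. Let $M_j$ bound $T$ on this set. The integrand in the first expression for $d_{jl}$ is nonnegative. Lemma 2 therefore gives, for every measurable $F\subseteq\Omega$,
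$$\int_F|\sigma_l|\le\frac{d_{jl}}{r\delta_j}+\frac{2M_j\operatorname{diam}(K)}{r\delta_j}\,|F| .$$
Given $\varepsilon>0$, by (10) we can fix $j$ so that the first term is less than $\varepsilon$ for all large $l$. The finitely many remaining $\sigma_l$ are bounded functions. Thus $(\sigma_l)$ is bounded in $L^1$ and equi-integrable.

*Step 4: conclusion.* By the Dunford–Pettis theorem, a subsequence of $(\sigma_l)$ converges weakly in $L^1$ to some $\sigma$, and $-\operatorname{div}\sigma=h$. By (2),
$$\int\sigma_l\cdot\nabla u_l=\int h_lu_l\longrightarrow\int hu=\int\sigma\cdot\nabla u.$$
Lemma 1 gives $\sigma\in T(\nabla u)$ a.e. Since $T+N_K=T$, the integrable field $\sigma+\tau$ belongs to $T(\nabla u)$ a.e., and $u-\operatorname{div}(\sigma+\tau)=f$. □

*Remark 1.* Theorem 1 does not come from a constraint qualification for $\nabla:H^1\to L^2$. Such a condition, in particular the one in [3], would make the composition maximal monotone from $H^1$ to $H^{-1}$, with fluxes in $L^2$. This is false already for $T=N_{[-1,1]^n}$.

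Indeed, take smooth periodic functions $\theta$ and $m$ of one variable such that
$$-1<\theta'\le1,\qquad m\ge0,\quad m\ne0,\qquad\theta'=1\text{ near }\operatorname{supp}(m). \tag{11}$$
Let $u=\theta(x_1)$ and $\lambda=m(x_1)\phi(x_2)$, where $0\le\phi\in L^1\setminus L^2$. Then $h=-\partial_1\lambda$ lies in $H^{-1}$, and $(u,h)$ is monotonically related to the composition. A flux for this pair must have the form $(\lambda',0,\dots,0)$, with $\partial_1(\lambda-\lambda')=0$ and $\lambda'=0$ where $\theta'<1$. This forces $\lambda'=\lambda\notin L^2$.

### 3.2 Two classes of operators

**Definition 3.** We say that $A$ has *constant range* if $E(\omega)$ does not depend on $\omega$. We say that $A$ is of *gradient type* if $A=J\circ\nabla\circ S$, where $J:\mathbb R^n\to W$ is linear and injective, and $S$ is a scalar-valued homogeneous operator of order $k-1$ with constant coefficients.

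**Theorem 2.** *If $A$ has constant range or is of gradient type, then for every admissible $T$ the operator $T_A$ is maximal monotone, and $R(T_A)=\mathcal N^\perp$.*

**Proof.** By Lemma 4 only maximality has to be proved.

Let $A$ have constant range. By Lemma 3 we may assume $E(\omega)=W$. Let $X=\{u\in L^2:Au\in L^2\}$ with the graph norm, and let $Y=L^2(\Omega,W)$. Let $\mathcal T$ be the maximal monotone operator on $Y$ obtained by applying $T$ pointwise ([5]).

By Fourier series, $A(X)$ consists of all fields with mean value zero. As $D(\mathcal T)$ contains all small constant fields, $(CQ_Z)$ holds. So $A^*\circ\mathcal T\circ A$ is maximal monotone from $X$ to $X^*$. Add to it the embedding $X\to X^*$ given by the scalar product of $L^2$. The sum is maximal monotone, and it is coercive because $\|Au\|$ is bounded on its domain. It is therefore surjective, which solves (1).

Now let $A$ be of gradient type. By Lemma 3 we may assume $A=\nabla\circ S$. Let $H$ be the space of functions in $L^2(\Omega)$ with mean value zero. By constant rank, $S(\omega)\ne0$ for $\omega\neq0$. Fourier series thus give a bounded linear mapping $R:H\to\mathcal N^\perp$ with $ARw=\nabla w$.

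By Theorem 1 and Lemma 4, $T_\nabla+R^*R$ is maximal monotone on $H$ with bounded domain, hence surjective. Given $f\in L^2(\Omega,V)$, we find $w\in H$ and an integrable $\sigma\in T(\nabla w)$ with
$$-\operatorname{div}\sigma=R^*(f-Rw).$$
Put $u=f_0+Rw$, where $f_0$ is the projection of $f$ onto $\mathcal N$. Then $Au=\nabla w$ and $f-u\in\mathcal N^\perp$.

For a smooth field $\phi$ let $\psi=S\phi-\int S\phi$. Then $\phi-R\psi\in\mathcal N$, and so
$$\int(f-u)\cdot\phi=\int(f-Rw)\cdot R\psi=\int\sigma\cdot\nabla\psi=\int\sigma\cdot A\phi .$$
This is (1). □

*Remark 2.* Suppose, as Lemma 3 allows, that the spaces $E(\omega)$ span $W$. Then $(CQ_Z)$ holds for $\mathcal T$ and $A:X\to Y$ only if $A$ has constant range. Indeed, the cone in $(CQ_Z)$ is the dense subspace $L^\infty+A(X)$. If the range is not constant, take $e\ne0$ orthogonal to $E(1,0,\dots,0)$. The average of $e\cdot Au$ over $x_2,\dots,x_n$ vanishes for all $u\in X$. Hence $\phi(x_1)e$ lies outside the cone whenever $\phi\in L^2\setminus L^\infty$.

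## 4 Failure of maximality for the other operators

We shall construct a flux with a singular part carried by a piece of a hyperplane, such that $A^*$ applied to the whole flux is a bounded function.

### 4.1 Some preliminaries

A plane through the origin of $\mathbb R^n$ is called *rational* if it is spanned by integer vectors.

**Lemma 6.** *Let $a:\mathbb R^n\to W$ be a homogeneous polynomial mapping of degree $d\ge2$ with no real zero except the origin, whose components have no common factor. Suppose that $n\ge3$, or that the values of $a$ span a space of dimension at least three. Then there are a basis $\nu,\eta$ of a rational plane and some $e\in W$ such that $e\cdot a(\nu+t\eta)$ is a nonzero polynomial in $t$ divisible by $t^2$.*

**Proof.** Suppose first that the values of $a$ on some rational plane span a space of dimension at least three. Take any basis $\nu,\eta$ of this plane, and a nonzero $e$ in that span which is orthogonal to $a(\nu)$ and $Da(\nu)\eta$. These have the required property.

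In the remaining case $n\ge3$. The vectors $a(\nu)$, $Da(\nu)\omega$ and $a(\omega)$ are linearly dependent for all integer $\nu,\omega$, hence for all real ones. For $\nu\ne0$ let $\pi_\nu$ be the orthogonal projection onto $a(\nu)^\perp$, and put $M_\nu=\pi_\nu Da(\nu)$. Then
$$\pi_\nu a(\omega)\ \text{ and }\ M_\nu\omega\ \text{ are linearly dependent for all }\omega. \tag{12}$$
Euler's identity gives $\operatorname{rank}M_\nu=\operatorname{rank}Da(\nu)-1$. Note also that the line $\mathbb Ra(\omega)$ is not constant, since the components of $a$ have no common factor.

We claim that $\operatorname{rank}Da\le2$ everywhere. Otherwise some $3\times3$ minor $\Delta$ of $Da$ is a nonzero polynomial. If $\Delta(\nu)\ne0$, then $\operatorname{rank}M_\nu\ge2$, so the components of $M_\nu\omega$ have no common factor. By (12),
$$\pi_\nu a(\omega)=g_\nu(\omega)M_\nu\omega$$
with a nonzero polynomial $g_\nu$ of degree $d-1\ge1$.

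Write $a=\phi\,a(\nu)+g_\nu M_\nu\omega$ with a scalar polynomial $\phi$, and differentiate. Modulo $g_\nu$, the matrix $Da$ is a sum of two matrices of rank at most one. So $g_\nu$ divides $\Delta$.

If $a(\nu)$ and $a(\nu')$ are independent, a common factor of $g_\nu$ and $g_{\nu'}$ divides $\pi_\nu a$ and $\pi_{\nu'}a$, hence $a$. Thus $g_\nu$ and $g_{\nu'}$ are coprime. The line $\mathbb Ra(\nu)$ takes infinitely many values on the dense set $\{\Delta\ne0\}$. So $\Delta$ has infinitely many pairwise coprime nonconstant divisors, which is impossible. The claim is proved.

Consequently some $M_\nu$ has rank one, and (12) shows that $a$ takes its values in a two-dimensional space $W_0$. Since $\mathbb R^n\setminus\{0\}$ is simply connected, the polar angle of $a$ in $W_0$ has a smooth real-valued branch, which is constant along rays.

Choose a rational plane on which $\mathbb Ra$ is not constant. Let $\nu$ maximize the angle on the unit circle of this plane, and let $\eta\ne0$ be tangent to the circle at $\nu$. Then $Da(\nu)\eta$ is parallel to $a(\nu)$. Any nonzero $e\in W_0$ orthogonal to $a(\nu)$ has the required property. □

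For the rest of this section we consider the condition
$$(H)\qquad n\ge3,\quad\text{or}\quad k=1,\quad\text{or}\quad\text{the spaces }E(\omega)\text{ span a space of dimension at least three.}$$

**Lemma 7.** *Assume $(H)$, and let $A$ be neither of constant range nor of gradient type. Then there are a basis $\nu,\eta$ of a rational plane, a vector $e\in W$, a linear monotone mapping $L:W\to W$ and a smooth curve $\xi(t)\in E(\nu+t\eta)$, defined near $t=0$, with the following properties. Writing $\mathsf A(t)=A(\nu+t\eta)$, one has*
$$\mathsf A(t)^\top e\not\equiv0,\qquad\xi(0)=0,\qquad\mathsf A(t)^\top(L\xi(t)+e)=0,\qquad e\cdot\xi(t)=O(t^4). \tag{13}$$

**Proof.** Once $\nu,\eta$ are chosen, let $\Pi(t)$ be the orthogonal projection onto $E(\nu+t\eta)$.

*Rank one.* Divide a nonzero column of the symbol by the greatest common divisor of its entries, and call the result $a$. Every column is a polynomial multiple of $a$. So $A(\omega)=a(\omega)b(\omega)^\top$ with homogeneous polynomial mappings $a,b$, neither of which vanishes at a real $\omega\ne0$.

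If $a$ had degree zero, $A$ would have constant range. If it had degree one, $A$ would be of gradient type. So the degree is at least two, $k\geq2$, and by $(H)$ Lemma 6 applies. With its $\nu,\eta,e$ we have $\mathsf A(t)^\top e\not\equiv0$ and $\Pi(t)e=O(t^2)$. Take $L=\mathrm{id}$ and $\xi(t)=-\Pi(t)e$. Then $e\cdot\xi(t)=-|\xi(t)|^2=O(t^4)$.

*Rank at least two.* Choose integer vectors $\nu,\eta$ with $E(\nu)\ne E(\nu+\eta)$, and a vector $e$ orthogonal to the first of these spaces but not to the second. Differentiating $\Pi^2=\Pi$ shows that $b=\Pi'(0)e$ lies in $E(\nu)$.

Let $F$ be a two-dimensional subspace of $E(\nu)$ containing $b$. Let $L$ be a rotation by a right angle on $F$ and the identity on $F^\perp$. Then $L$ maps $E(\nu)$ onto itself, and $L\zeta\cdot\zeta=\operatorname{dist}(\zeta,F)^2$ for all $\zeta\in W$.

The matrix $Q=\Pi L\Pi+\mathrm{id}-\Pi$ commutes with $\Pi$ and is invertible for small $t$. Put $\xi=-Q^{-1}\Pi e$. Then $\xi=\Pi\xi$ and $\Pi(L\xi+e)=0$. Moreover $\xi(0)=0$ and $\xi'(0)=-L^{-1}b\in F$. Hence
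$$e\cdot\xi(t)=-L\xi(t)\cdot\xi(t)=-\operatorname{dist}(\xi(t),F)^2=O(t^4).\qquad\square$$

**Lemma 8.** *Let $\mathcal P=\sum_{j=0}^kp_j\partial_1^j\partial_2^{k-j}$ be a nonzero scalar operator on $\mathbb R^2$ with real constant coefficients. There are $w\in C_c^\infty(\mathbb R^2)$ and $c>0$ such that $\mathcal Pw\le1$ everywhere and $\mathcal Pw(y)=1-cy_2^2$ near the origin.*

**Proof.** Let $\ell$ be the first index with $p_\ell\ne0$, and put $\kappa=k-\ell$. We may assume $p_\ell=1$. Choose $a,b\in C_c^\infty(\mathbb R)$ such that

- $|a|\le1$, and $a=1$ near $0$;
- $|b(s)|<1$ for $s\ne0$, and $b(s)=1-s^2$ near $0$;
- on each of the two half-lines, the moments of $a$ and $b$ of order less than $k$ vanish.

The last property is arranged by adding combinations of the functions $R^{-i-1}\psi_i(\pm s/R)$. Here $\psi_i\in C_c^\infty(1,2)$ satisfy $\int s^j\psi_i\,ds=\delta_{ij}$ for $0\le i,j<k$, and $R$ is large.

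Let $\theta$ be the $\ell$-fold primitive of $a$ and $\chi$ the $\kappa$-fold primitive of $b$, both taken from $0$. They have compact support. For $w(y)=\varepsilon^\kappa\theta(y_1)\chi(s)$, where $s=y_2/\varepsilon$, we get
$$\mathcal Pw=a(y_1)b(s)+\sum_{i=1}^\kappa p_{\ell+i}\,\varepsilon^ia^{(i)}(y_1)\chi^{(\kappa-i)}(s).$$

Put $\rho=\min\{|s|,1\}$. Then $|\chi^{(\kappa-i)}|\le C\rho^i$, and for some $c_0>0$
$$1-ab\ge\max\{1-|a|,1-|b|\}\ge c_0(1-|a|+\rho^2).$$
Taylor's formula for the nonnegative functions $1\pm a$ gives Glaeser's inequality $(a')^2\le C(1-|a|)$. For $\varepsilon\leq1$ the sum above is therefore at most
$$C\varepsilon(|a'|\rho+\rho^2)\le C'\varepsilon(1-|a|+\rho^2).$$
So $\mathcal Pw\le1$ for small $\varepsilon$. Near the origin $\mathcal Pw=1-y_2^2/\varepsilon^2$. □

**Lemma 9.** *Let $T$ be admissible, with $e\cdot\xi\le1$ for all $\xi\in D(T)$. Let $u\in L^2$ with $Au\in L^\infty$, and let $\sigma\in L^1$ with $\sigma\in T(Au)$ a.e. Let $\lambda$ be a nonnegative finite measure on $\Omega$. Suppose that $e\cdot Au$ is continuous and equal to $1$ on $\operatorname{supp}(\lambda)$, and that $h=A^*(\sigma+\lambda e)\in L^2$. Then $(u,h)$ is monotonically related to $T_A$.*

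**Proof.** Let $h'\in T_A(u')$ with flux $\sigma'$. Denote by a subscript $\varepsilon$ the convolution with a nonnegative mollifier. Since $e\cdot Au'_\varepsilon\le1$,
$$\int(h-h')\cdot(u-u')_\varepsilon\ge\int(\sigma-\sigma')\cdot(Au-Au')_\varepsilon+\int\big((e\cdot Au)_\varepsilon-1\big)\,d\lambda .$$
The last integral tends to zero, and the one before it has a nonnegative limit. □

### 4.2 The characterization

**Theorem 3.** *Let $A$ be a homogeneous operator with constant coefficients and constant rank on $\Omega$, satisfying $(H)$. The following statements are equivalent.*

*(a) $T_A$ is maximal monotone in $L^2(\Omega,V)$ for every admissible $T$.*

*(b) $T_A$ is maximal monotone whenever $T=L+N_K$, where $L$ is linear and monotone and $K$ is a compact convex neighborhood of the origin.*

*(c) $A$ has constant range or is of gradient type.*

**Proof.** "$(a)\Rightarrow(b)$" is clear, and "$(c)\Rightarrow(a)$" is Theorem 2.

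"$(b)\Rightarrow(c)$" Suppose that $(c)$ fails, and take $\nu,\eta,e,L$ and $\xi(t)$ from Lemma 7. Write $\mathsf A(t)=\sum_{j=0}^k\mathsf A_jt^j$. On functions of $y=(y_1,y_2)=(\eta\cdot x,\nu\cdot x)$ the operator $A$ acts as
$$\sum_j\mathsf A_j\partial_1^j\partial_2^{k-j}.$$
We first work in the $y$-plane.

*Step 1: a singular flux.* Fix $N\ge k+2$. Let $v(t)$ be the Taylor polynomial of order $N$ of $\mathsf A(t)^\dagger\xi(t)$ at $0$. By (13),
$$v(0)=0,\qquad\mathsf A^\top(L\mathsf Av+e)=O(t^{N+1}),\qquad e\cdot\mathsf Av=O(t^4). \tag{14}$$

For $j\ge1$ let $Z_j(s)=s^{j-1}/(j-1)!$ if $s>0$, and $Z_j(s)=0$ otherwise. Extend this family to all integers $j$ by $Z_{j-1}=Z_j'$, so that $Z_0$ is the Dirac measure.

Let $m\in C_c^\infty(\mathbb R)$ be nonnegative and not zero. For a vector polynomial $q=\sum_jq_jt^j$ and an integer $i$ put
$$[q]_i=\sum_jq_j\,m^{(j)}(y_1)Z_{i+j}(y_2).$$
Direct differentiation gives
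$$A[q]_i=[\mathsf Aq]_{i-k},\qquad A^*[q]_i=(-1)^k[\mathsf A^\top q]_{i-k}.$$
Let $U=[v]_k$ and $\lambda_0=m(y_1)Z_0(y_2)$, so that $LAU+\lambda_0e=[L\mathsf Av+e]_0$. The function $U$ is smooth off the line $y_2=0$. The three relations in (14) show, respectively, that

- $AU$ is locally bounded;
- $A^*(LAU+\lambda_0e)$ is a function of class $C^{N-k-1}$;
- $e\cdot AU$ is continuous, and is $O(|y_2|^3)$ near $y_2=0$.

*Step 2: making the constraint active.* By (13) there is $z\in V$ for which the scalar operator $\mathcal Pw=e\cdot A(wz)$ is nonzero. Take $w$ from Lemma 8, and an open rectangle $O$ about the origin on which $\mathcal Pw=1-cy_2^2$.

Choose $m$ and a cutoff $\zeta\in C_c^\infty(\mathbb R)$, equal to $1$ near $0$, such that $\operatorname{supp}(m)\times\operatorname{supp}(\zeta)\subseteq O$. For $\gamma>0$ put
$$u=wz+\gamma\zeta(y_2)U,\qquad\lambda=\gamma\lambda_0,\qquad h=A^*(LAu+\lambda e).$$
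The terms containing derivatives of $\zeta$ are smooth. Hence $u$ has compact support, $Au$ is bounded, $h$ is of class $C^{N-k-1}$ and $e\cdot Au$ is continuous.

The function $e\cdot A(\zeta U)$ is supported in $O$, and its absolute value is at most $Cy_2^2$. For small $\gamma$ we thus have
$$e\cdot Au\le1\ \text{ everywhere},\qquad e\cdot Au=1\ \text{ on }\operatorname{supp}(\lambda). \tag{15}$$

*Step 3: transfer to the torus.* The plane spanned by $\nu,\eta$ is rational, so $\Lambda=y(\mathbb Z^n)$ is a lattice in $\mathbb R^2$. Thus $y$ induces a surjective homomorphism $\Omega\to\mathbb R^2/\Lambda$. Let $\Gamma$ be its kernel.

Replace $u(y)$ and $\lambda(y)$ by $\varepsilon^ku(y/\varepsilon)$ and $\lambda(y/\varepsilon)$, and rescale $h$ accordingly. By the homogeneity of $A$ all the above properties are preserved. For small $\varepsilon$ the supports lie in an open disc that embeds in $\mathbb R^2/\Lambda$. We may therefore regard $u,\lambda,h$ as $\Gamma$-invariant objects on $\Omega$.

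Choose $R>\|Au\|_\infty$, and put
$$K=\{\xi\in W:e\cdot\xi\le1,\ |\xi|\le R\},\qquad T=L+N_K.$$
By (15) and Lemma 9, the pair $(u,h)$ is monotonically related to $T_A$.

*Step 4: there is no integrable flux.* If $(b)$ held, we would have $h\in T_A(u)$. As $|Au|<R$, the flux would have the form $LAu+\lambda'e$, where $\lambda'\in L^1$ vanishes outside $\{e\cdot Au=1\}\subseteq\operatorname{supp}(u)$. Then $A^*((\lambda-\lambda')e)=0$.

Averaging over $\Gamma$, we may assume that $\lambda'$ is an integrable function of $y$ with compact support in the same disc. Taking the scalar product with $z$, we get $\mathcal P(\lambda-\lambda')=0$ in $\mathbb R^2$.

The Fourier transform of the finite measure $\lambda-\lambda'$ is continuous, and it vanishes off the zero set of a nonzero polynomial. Hence $\lambda=\lambda'$. This is impossible, because $\lambda$ is a nonzero measure carried by a line. □

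Since $N$ was arbitrary, the function $h$ in this counterexample can be given any finite degree of smoothness.

**Corollary 1.** *On the torus of dimension $n\ge2$, statement $(a)$ of Theorem 3 is true for the gradient of scalar functions, the divergence, the Laplacian and $\nabla\operatorname{div}$. It is false for*

*(i) the gradient of $\mathbb R^m$-valued functions, $m\ge2$;*

*(ii) the symmetric gradient;*

*(iii) the exterior derivative on $p$-forms, $1\le p\le n-2$, in particular the curl in dimension three;*

*(iv) the $k$-th gradient of scalar functions, $k\ge2$.*

**Proof.** The first assertion follows from Theorem 2. The operators in $(i)$–$(iii)$ have order one, nonconstant range, and constant ranks $m$, $n$ and $\binom{n-1}{p}$. These ranks are at least two, whereas operators of gradient type have rank one.

In $(iv)$ the symbol is $\omega^{\otimes k}$. Its values span a space of dimension at least three. Its components have no common factor, which excludes the factor $S(\omega)$ of an operator of gradient type. □

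For operators of rank at least two, the mapping $L$ used above is not symmetric. In cases $(i)$ and $(ii)$ of Corollary 1 maximality fails also for a subdifferential.

*Example 1.* Let $A$ be one of these operators, and let $T=N_K$ with
$$K=\{\xi:\xi_{11}+|\xi_{12}+\xi_{21}|\le1,\ |\xi|\le2\}.$$
Take $\theta$ and $m$ as in (11), and $u=(\theta(x_1),0,\dots,0)$. Where $\theta'<1$, the normal cone at $Au$ is $\{0\}$. Where $\theta'=1$, it consists of the matrices
$$\sigma(\lambda,\mu)=\lambda E_{11}+\mu(E_{12}+E_{21}),\qquad\lambda\ge|\mu|,$$
the $E_{ij}$ being the matrix units. We have
$$-A^*\sigma(\lambda,\mu)=(\partial_1\lambda+\partial_2\mu,\ \partial_1\mu,\ 0,\dots,0).$$

Let $\psi$ be the periodic function equal to $1/2-s$ on $(0,1)$, so that $\psi'=\delta_0-1$. Let $q\ge|m'|$ be smooth and supported in $\{\theta'=1\}$. Put
$$\lambda=m(x_1)\delta_0(x_2)+q(x_1),\qquad\mu=-m'(x_1)\psi(x_2).$$
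Then $h=A^*\sigma(\lambda,\mu)$ is bounded, and by Lemma 9 the pair $(u,h)$ is monotonically related to $T_A$.

An integrable flux $\sigma(\lambda',\mu')$ for this pair would vanish where $\theta'<1$. The second component of the equation would then give $\mu'=\mu$, and the first would give $\lambda'=\lambda$. As $\lambda$ has a singular part, $T_A$ is not maximal.

## 5 Conclusions

We have classified the homogeneous constant rank operators on the torus whose precomposition preserves the maximal monotonicity of every admissible law. The classification covers all first order operators and, in dimension at least three, operators of every order. Apart from the operators of constant range, to which the interior-point theory applies, only those of gradient type have this property. For them no qualification beyond $0\in\operatorname{int}(D(T))$ is needed. For the gradient of vector fields and the symmetric gradient, some restriction on the law, such as the one in [1], cannot be avoided.

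Condition $(H)$ leaves one family undecided: planar operators of order at least two and rank one, not of gradient type, whose spaces $E(\omega)$ span a plane. The trace-free Hessian in dimension two is an example. We also do not know whether the counterexample for the curl can be chosen to be a subdifferential.
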